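# RMSprop converges up to a sharp threshold on β₂

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi et al. (2021) proved that randomly shuffled RMSprop converges when $\beta_2$ is close enough to 1, and conjectured that a critical value of $\beta_2$ separates convergence from divergence. Under their assumptions, we replace their sufficient condition by a criterion that is also necessary, apart from a boundary case. We then locate the transition up to absolute constants, jointly in the number of batches $n$, the dimension $d$ and the noise level. There are three regimes, and in the last one the threshold does not depend on $n$. When the noise or the dimension is large, we prove that the transition occurs at a single value $\beta_2^*$ and compute its leading constant. No bounded gradient assumption is used, and the convergence guarantees also cover Adam.

## 1 Introduction

RMSprop (Tieleman & Hinton, 2012) and its momentum version Adam (Kingma & Ba, 2015) divide each update by the square root of a moving average of squared gradients. Reddi et al. (2018) showed that this can reverse the mean direction of motion. In their example, one large gradient is followed by many small gradients of the opposite sign, and the large one is damped too much.

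Shi et al. (2021) showed that, on a fixed problem, a large averaging parameter $\beta_2$ removes this failure. We work in their setting.

**Assumption 1.1.** *The function $f=\sum_{j=0}^{n-1}f_j$ on $\mathbb R^d$ is bounded below, each $\nabla f_j$ is $L$-Lipschitz, and for all $x$,*
$$\sum_{j=0}^{n-1}\|\nabla f_j(x)\|^2\le D_1\|\nabla f(x)\|^2+D_0. \tag{1}$$

A problem is called *realizable* if $D_0=0$. Theorem 4.3 of Shi et al. says that shuffled RMSprop reaches a region of small gradient at rate $O(\log T/\sqrt T)$, and approaches stationarity on realizable problems. It requires
$$1-\beta_2=O\big(n^{-7/2}d^{-3/2}D_1^{-1}\big). \tag{2}$$
They note that this condition is far from the known divergence examples, and leave the gap open. This leads to our question:

*For which $\beta_2$ does RMSprop converge on every problem satisfying Assumption 1.1?*

We assume throughout that $n\ge3$, $d\ge2$ and $\rho:=nD_1>1$. On a realizable problem, $\rho-1$ bounds the variance of a batch gradient divided by the squared norm of its mean. The answer is expressed through
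$$X=\max\Big\{1,\sqrt{d\rho(\rho-1)}\Big\},\qquad N=\min\{n,X^2\},\qquad \delta_c=\frac1N\log\Big(1+\sqrt{N/X}\Big). \tag{3}$$

### 1.1 Main Contributions

- **A criterion and its converse.** The sign of one function on $n\times d$ matrices decides convergence and determines the worst-case limiting gradient norm, apart from the case where this function vanishes (Theorems 4.1 and 4.2).
- **The threshold in all parameters.** RMSprop converges if $1-\beta_2\le c\,\delta_c$ and can diverge if $1-\beta_2\ge C\delta_c$, where $c$ and $C$ are absolute constants (Theorem 4.3). For $n\ge X^2$ the threshold is independent of $n$.
- **A single critical value.** If $X/n$ exceeds an absolute constant, there is exactly one transition point (Theorem 4.4). For $\rho\ge2$ and $d\to\infty$,
$$1-\beta_2^*\sim\frac{8\sqrt{2(n-1)}}{(n-2)\sqrt{nD_1}\;d^{1/4}}.$$

## 2 Preliminaries

We minimize $f$ with Algorithm 1, in which vector operations are componentwise. RMSprop is the case $\beta_1=0$.

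**Algorithm 1** Randomly Shuffled Adam

```
x = x_0,   m = ∇f(x_0)/(1−β1),   v = max_j (∇f_j(x_0))²/(1−β2)
for k = 1, 2, ... do
    x_k = x;  draw an independent uniform permutation π_k
    for j = π_k(0), ..., π_k(n−1) do
        m = β1 m + (1−β1) ∇f_j(x)
        v = β2 v + (1−β2) (∇f_j(x))²
        x = x − η_k m/√v
```

The step size is $\eta_k=\eta/\sqrt k$ for any $\eta>0$. This is the algorithm of Shi et al. with stabilizer $\epsilon=0$ and the convention $0/0=0$. We always assume $\beta_1\ge0$ and $\beta_1^2<\beta_2<1$, and write $\delta=1-\beta_2$. Unmarked norms are Euclidean.

For $g\in\mathbb R^n$, let $a$ be its mean, $s$ its root mean square, and $\sigma=\sqrt{s^2-a^2}$. For a matrix $\Gamma\in\mathbb R^{n\times d}$ with columns $g^1,\dots,g^d$, the same letters denote the vectors of column statistics in $\mathbb R^d$. If the rows of $\Gamma$ are the gradients $\nabla f_j(x)$, then $\nabla f(x)=na$, and (1) becomes
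$$\|s\|^2\le\rho\|a\|^2+D_0/n. \tag{4}$$
We call a matrix *admissible* if it satisfies (4).

### 2.1 Related Work

The closest results extend Shi et al. (2021). Zhang et al. (2022) treat shuffled Adam with any $\beta_1<\sqrt{\beta_2}$. Their worst-case requirement is $1-\beta_2=O((1-\beta_1^n)n^{-4.5})$, and they also exhibit a divergence region. Zhang et al. (2026) simplify that analysis and add sampling with replacement. Wang et al. (2024) allow non-uniform smoothness and obtain an error floor of order $(1-\beta_2)^2$ in the squared gradient norm, for a fixed problem. To our knowledge, the convergence and divergence conditions in this line of work have not been matched.

Bounds free of $n$ are known for independent sampling, under bounded gradients or affine noise conditions (Défossez et al., 2022; Wang et al., 2023; Q. Zhang et al., 2024). They use conditional unbiasedness, which fails under shuffling.

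Our mean update is the shuffled analogue of the Adam vector field of Dereich & Jentzen (2024); see also Dereich et al. (2025b). A bias of order $1-\beta_2$ is studied by Dereich et al. (2025a) and An & Huo (2026). Kar (2026) solves a periodic one-spike model and finds a bias exponential in the period times $1-\beta_2$, which is the effect behind our middle regime. Our lower bounds build on the spike pattern of Reddi et al. (2018).

The proofs also use the Poisson equation method (Benveniste et al., 1990), exchangeable pairs (Stein, 1986), and a logarithmic telescoping bound as in Défossez et al. (2022).

## 3 The *modus operandi* of β₂

Freeze $x$, and let $g\in\mathbb R^n$ list the batch gradients in one coordinate. Concatenate independent uniform permutations extending into the infinite past. Choose a uniform position in the last one as the present, and let $J_r$ be the index used $r$ steps ago. The sequence $(J_r)_{r\ge0}$ is stationary.

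Let $K$ be independent of this construction, with $\Pr(K=r)=(1-\beta_1)\beta_1^r$. For RMSprop, $K=0$. Define
$$V=\delta\sum_{r\ge0}\beta_2^r g_{J_r}^2,\qquad \phi(g)=\mathbb E\frac{g_{J_K}}{\sqrt V},\qquad M(\Gamma)=\sum_{l=1}^d a_l\,\phi(g^l), \tag{5}$$
with $\phi(0)=0$. Thus $\phi$ is the mean normalized update, and the *margin* $M$ measures its alignment with the full gradient. Note that $\phi$ is odd and $M(t\Gamma)=tM(\Gamma)$ for $t>0$.

The rest of this section is informal. A column is harmful if $\Delta(g):=-a\phi(g)/s$ is positive. A hard matrix has one useful column with mean 1, which contributes about $1/\sqrt\rho$ to $M$. The remaining noise is spread over $d-1$ harmful columns, which together contribute about $-\Delta\sqrt{d(\rho-1)}$. The transition therefore occurs when $\Delta X$ is of order one.

How large can $\Delta$ be? If the memory $1/\delta$ exceeds one epoch, $V$ is nearly constant and $\Delta$ is at most of order $n\delta^2$. With a shorter memory, $V$ decays between spikes and $\Delta$ grows exponentially in $n\delta$. This growth stops at order $\sqrt{\delta/\log(1/\delta)}$, because spikes frequent enough to carry a larger mean leave $V$ no time to decay. Table 1 lists the resulting regimes.

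| Number of batches | Order of the critical $1-\beta_2$ | Harmful column |
|---|---|---|
| $n\le X$ | $1/\sqrt{nX}$ | one spike, remembered for many epochs |
| $X\le n\le X^2$ | $\log(2n/X)/n$ | one spike, partly forgotten within an epoch |
| $n\ge X^2$ | $\log(2X)/X^2$ | about $n/X^2$ spikes |

Table 1: The three regimes of $\delta_c$. Theorem 4.3 shows that each row is tight up to absolute constants.

## 4 Convergence Results

We first give the criterion and then evaluate it. All proofs are in the appendices.

### 4.1 The Convergence Criterion

Define
$$R=\sup\{\,n\|a\|:\ \Gamma\text{ is admissible and }M(\Gamma)\le0\,\}\in[0,\infty].$$

**Theorem 4.1.** *(convergence to a region) Suppose Assumption 1.1 holds and $R<\infty$. Then $\liminf_k\|\nabla f(x_k)\|\le R$ almost surely. Moreover, for every $R'>R$ and $\gamma\in(0,1)$, with probability at least $1-\gamma$,*
$$\min_{1\le k\le T}\|\nabla f(x_k)\|\le\max\Big\{R',\ \frac{C\log(T/\gamma)}{\sqrt T}\Big\}\qquad\text{for all }T\ge2,$$
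*where $C$ does not depend on $T$ or $\gamma$. If $D_0=0$, then $R=0$ and the bound also holds with $R'=0$.*

**Theorem 4.2.** *(converse) Let $\Gamma$ be admissible with $M(\Gamma)<0$. For all $L,\eta>0$ and $\gamma\in(0,1)$, there are a problem satisfying Assumption 1.1 and a starting point such that, with probability at least $1-\gamma$,*
$$\|\nabla f(x_k)\|=n\|a\|\ \text{ for all }k,\qquad f(x_k)\to+\infty.$$

**Remark 1.** The two bounds on the limiting gradient norm differ only in using $M\le0$ or $M<0$. We call the hyper-parameters *safe* if $R<\infty$. We call them *unsafe* if $M(\Gamma)<0$ for some $\Gamma$ with $\|s\|^2\le\rho\|a\|^2$. Such a matrix can be scaled freely. In the unsafe case, the iterates can therefore escape to infinity on a realizable problem while the gradient norm stays at any prescribed level.

### 4.2 The Threshold

Put
$$\ell=\min\Big\{n\delta^2e^{12n\delta},\ \sqrt{\delta/\log(1/\delta)}\Big\}.$$

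**Theorem 4.3.** *(sharp order of the threshold) There are absolute constants $c,C>0$ with the following properties.*

*(a) If $1-\beta_2\le c\,\delta_c$ and $\beta_1\le\beta_2^2$, the hyper-parameters are safe, and*
$$R^2\le C\,nD_0\big(\ell\sqrt d+\ell^2d\big). \tag{6}$$

*(b) If $1-\beta_2\ge C\delta_c$ and $\beta_1=0$, they are unsafe.*

*(c) In case (a), suppose also that $\beta_1=0$, $D_0>0$, and either $n\delta\le1$ or $n\delta\ge8\log(1/\delta)$. Then (6) is tight: some admissible $\Gamma$ has $M(\Gamma)<0$ and $n^2\|a\|^2\ge c\,nD_0(\ell\sqrt d+\ell^2d)$.*

**Remark 2.** Suppose $\rho\ge2$. In the first row of Table 1, the threshold has order $n^{-1}d^{-1/4}D_1^{-1/2}$, which improves every exponent in (2). In the last row it has order $\log(d\rho)/(d\rho^2)$. Thus, for fixed $d$ and $\rho$, one value $\beta_2<1$ works for every number of batches.

Matching orders still allow safe and unsafe values to alternate near $\delta_c$. The next theorem excludes this when $X/n$ is large. With $0/0=0$, let
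$$\kappa=\inf\Big\{\frac{\sum_l a_l^2/s_l}{\sum_l a_l}:\ a,s\in\mathbb R^d,\ 0\le a_l\le s_l,\ a\ne0,\ \|s\|^2\le\rho\|a\|^2\Big\}.$$

**Theorem 4.4.** *(a single critical value) There is an absolute constant $C_0$ such that the following holds for RMSprop when $X\ge C_0n$. There exists $\beta_2^*$, depending only on $(n,d,D_1)$, such that every $\beta_2\in(\beta_2^*,1)$ is safe and every $\beta_2\in(0,\beta_2^*)$ is unsafe. It satisfies*
$$1-\beta_2^*=\frac{4\sqrt{n-1}}{n-2}\,\kappa\,\Big(1+O\big(\sqrt{n/X}\big)\Big).$$
*If $\rho\ge2$, then $\kappa=2\sqrt2\,\rho^{-1/2}d^{-1/4}(1+O(d^{-1/8}))$. The implied constants are absolute.*

**Remark 3.** For fixed $n$ and $D_1$, the hypothesis holds in all sufficiently large dimensions. In this range, Theorem 4.4 proves the worst-case form of the conjecture of Shi et al.

**Remark 4.** Our guarantees use the randomness of the permutations and are not claimed for every order. The constant in the decaying term of Theorem 4.1 depends on the problem and the hyper-parameters, and we have not optimized it.

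## 5 A Numerical Check

We ran no new experiments, but the expansion behind Theorem 4.4 can be compared with a published one. For $g=(10,-1,\dots,-1)\in\mathbb R^{10}$, Shi et al. observe a transition between $\beta_2=0.955$ and $0.956$.

This vector has $a=0.1$ and $s^2=10.9$, and the covariance of its entries with their squares is $98.01$. The leading terms of (15) below cancel at $\delta=4as^2/98.01$, that is, at $\beta_2\approx0.9555$. This is only a consistency check, since their example is cyclic and we have dropped the remainder.

## 6 Conclusion

We determined the worst-case $\beta_2$ threshold of shuffled RMSprop up to absolute constants. When $X/n$ is large, we showed that it is a single point and found its leading constant. Uniqueness of the transition for smaller $X/n$, and matching divergence bounds with momentum, remain open.

## References

S. An and X. Huo. Adaptive optimizers can get a policy ranking wrong: Momentum, dependent data, and a two-run remedy. arXiv:2611.01216, 2026.

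A. Benveniste, M. Métivier, and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

A. Défossez, L. Bottou, F. Bach, and N. Usunier. A simple convergence proof of Adam and Adagrad. *TMLR*, 2022.

S. Dereich and A. Jentzen. Convergence rates for the Adam optimizer. arXiv:2407.21078, 2024.

S. Dereich, T. Do, A. Jentzen, and P. von Wurstemberger. Adam symmetry theorem: characterization of the convergence of the stochastic Adam optimizer. arXiv:2511.06675, 2025a.

S. Dereich, A. Jentzen, and S. Kassing. ODE approximation for the Adam algorithm: General and overparametrized setting. arXiv:2511.04622, 2025b.

S. Kar. Why adaptive optimizers underestimate rare tokens. arXiv:2609.37535, 2026.

D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

S. J. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

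N. Shi, D. Li, M. Hong, and R. Sun. RMSprop converges with proper hyper-parameter. *ICLR*, 2021.

C. Stein. *Approximate Computation of Expectations*. IMS, 1986.

T. Tieleman and G. Hinton. RMSProp: Divide the gradient by a running average of its recent magnitude. *Coursera*, 2012.

B. Wang, J. Fu, H. Zhang, N. Zheng, and W. Chen. Closing the gap between the upper bound and the lower bound of Adam's iteration complexity. arXiv:2310.17998, 2023.

B. Wang, Y. Zhang, H. Zhang, Q. Meng, R. Sun, Z.-M. Ma, T.-Y. Liu, Z.-Q. Luo, and W. Chen. Provable adaptivity of Adam under non-uniform smoothness. *KDD*, 2024.

J. E. Wilkins. A note on skewness and kurtosis. *Annals of Mathematical Statistics*, 15, 1944.

Q. Zhang, Y. Zhou, and S. Zou. Convergence guarantees for RMSProp and Adam in generalized-smooth non-convex optimization with affine noise variance. arXiv:2404.01436, 2024.

Y. Zhang, C. Chen, N. Shi, R. Sun, and Z.-Q. Luo. Adam can converge without any modification on update rules. *NeurIPS*, 2022.

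Y. Zhang, B. Li, C. Chen, Z.-Q. Luo, and R. Sun. Adam converges without any modification on update rules. arXiv:2603.02092, 2026.

## A Proofs of Theorems 4.1 and 4.2

In all appendices, $\beta=\beta_2$. In this appendix, constants may depend on the problem, the starting point and the hyper-parameters. They do not depend on time, on $\gamma$ or on the permutations. Let $\Gamma_k$ be the matrix of batch gradients at $x_k$, and let $a(\Gamma_k)=\nabla f(x_k)/n$.

### A.1 An averaging lemma

**Lemma A.1.** *The function $M$ is Lipschitz. Suppose only that each $\nabla f_j$ is Lipschitz. For every $\theta>0$ there is $C$ such that, with probability at least $1-\gamma$, for all $T\ge2$,*
$$\Big|\frac{f(x_{T+1})-f(x_1)}{n^2}+\sum_{k=1}^T\eta_kM(\Gamma_k)\Big|\le\theta\sum_{k=1}^T\eta_k\|a(\Gamma_k)\|+C\log\frac T\gamma.$$

*Proof.* **Step 1: bounded updates.** Number the inner steps $t=1,2,\dots$, and let $j_t$ be the index used at step $t$. Fix a coordinate. The gradient used at step $t-r$ has magnitude at most $\sqrt{v_t/(\delta\beta^r)}$. Also $|m_0|\le C\sqrt{v_0}\le C\beta^{-t/2}\sqrt{v_t}$. Since $\beta_1<\sqrt\beta$, summing a geometric series gives $|m_t|\le C\sqrt{v_t}$. Hence
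$$\|\Gamma_{k+1}-\Gamma_k\|\le C\eta_k,\qquad\|\Gamma_k\|\le C\sqrt k. \tag{7}$$
We have $\sum_{i=k'}^k i^{-1/2}\le2(k-k'+1)/\sqrt k$. So if step $t$ lies in epoch $k$, the point used at step $t-r$ is within $C(r+1)\eta_k$ of $x_k$.

**Step 2: freezing the gradients.** Let $p_0=q_0$ be the uniform probability vector, and set
$$p_t=\beta p_{t-1}+\delta e_{j_t},\qquad q_t=\beta_1q_{t-1}+(1-\beta_1)e_{j_t}.$$
Let $Z$ be the set of pairs $(p,q)$ of probability vectors with all entries of $p$ at least $\delta\beta^n$. The state $z_k=(p_{(k-1)n},q_{(k-1)n})$ lies in $Z$. An epoch started anywhere in $Z$ keeps all entries of $p$ at least $\delta\beta^{2n}$ and ends in $Z$.

Let $t$ lie in epoch $k$, and let $g$ be the column of $\Gamma_k$ for our coordinate. Put $\hat m=\langle q_t,g\rangle$ and $\hat v=\langle p_t,g^2\rangle$. Step 1 and the triangle inequality in weighted $\ell^2$ give
$$|\sqrt{v_t}-\sqrt{\hat v}|\le C\beta^{t/2}\sqrt k+C\eta_k\Big(\delta\sum_{r\ge0}\beta^r(r+1)^2\Big)^{1/2}\le C\eta_k.$$
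In the same way, $|m_t-\hat m|\le C\eta_k$. Write $u_t=m_t/\sqrt{v_t}$. For $g\ne0$,
$$u_t-\frac{\hat m}{\sqrt{\hat v}}=\frac{u_t(\sqrt{\hat v}-\sqrt{v_t})+m_t-\hat m}{\sqrt{\hat v}}.$$
Define $F(g,p,q)=a(g)\langle q,g\rangle/\sqrt{\langle p,g^2\rangle}$, with $F(0,p,q)=0$. Since $|a(g)|\le C\sqrt{\hat v}$, we obtain $|a(g)u_t-F(g,p_t,q_t)|\le C\eta_k$. This is trivially true for $g=0$ as well.

Let $H(\Gamma,z,\pi)$ be the average of $\sum_lF(g^l,p,q)$ over the $n$ steps of an epoch with initial state $z$ and order $\pi$. By smoothness of $f$,
$$f(x_{k+1})-f(x_k)=-n^2\eta_kH(\Gamma_k,z_k,\pi_k)+O(\eta_k^2). \tag{8}$$

**Step 3: the Poisson equation.** For a function $A$ of $\Gamma$, let $\|A\|_*$ be the least $b$ such that $A$ is $b$-Lipschitz and $|A(\Gamma)|\le b\|a(\Gamma)\|$ for all $\Gamma$.

The functions $\langle q,g\rangle/\sqrt{\langle p,g^2\rangle}$ and $\nabla_gF$ are smooth for $g\ne0$ and positively homogeneous of degree zero in $g$. By compactness, they and their derivatives in $(p,q)$ are bounded over probability vectors with $p\ge\delta\beta^{2n}$. Therefore, for $z,z'\in Z$,
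$$\|H(\cdot,z,\pi)\|_*\le C,\qquad\|H(\cdot,z,\pi)-H(\cdot,z',\pi)\|_*\le C\|z-z'\|.$$
By (5), $M$ is the mean of $H$ when $z$ has the stationary law of the chain $(z_k)$. In particular, $\|M\|_*\le C$.

Two copies of the chain driven by the same permutations contract by the factor $\max\{\beta,\beta_1\}^n$ per epoch. Coupling with a stationary copy shows that
$$\Psi(\Gamma,z)=\sum_{i\ge1}\big(\mathbb E[H(\Gamma,z_i,\pi_i)\mid z_1=z]-M(\Gamma)\big)$$
converges, with $\|\Psi(\cdot,z)\|_*\le C$. Splitting off the first term of this series shows that
$$\xi_k=H(\Gamma_k,z_k,\pi_k)-M(\Gamma_k)+\Psi(\Gamma_k,z_{k+1})-\Psi(\Gamma_k,z_k)$$
has mean zero given $\pi_1,\dots,\pi_{k-1}$. Also $|\xi_k|\le C\|a(\Gamma_k)\|$.

By (7), $\eta_k\Psi(\Gamma_k,z)$ is bounded, and
$$|\eta_{k-1}\Psi(\Gamma_{k-1},z_k)-\eta_k\Psi(\Gamma_k,z_k)|\le C/k.$$
Summing (8) and applying summation by parts to the $\Psi$ terms gives
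$$\frac{f(x_{T+1})-f(x_1)}{n^2}=-\sum_{k\le T}\eta_k\big(M(\Gamma_k)+\xi_k\big)+O(\log T).$$

**Step 4: the martingale.** Fix $\lambda>0$. By Hoeffding's lemma and the maximal inequality for nonnegative supermartingales, with probability at least $1-\gamma$, for all $T$,
$$\Big|\sum_{k\le T}\eta_k\xi_k\Big|\le C\lambda\sum_{k\le T}\eta_k^2\|a(\Gamma_k)\|^2+\frac{\log(2/\gamma)}\lambda.$$
By (7), $\eta_k\|a(\Gamma_k)\|\le C$. Taking $\lambda$ small enough in terms of $\theta$ finishes the proof. ∎

### A.2 Proof of Theorem 4.1

The admissible matrices with $n\|a\|=R'$ form a compact set on which $M>0$. On this set, $M\ge2\theta\|a\|$ for some $\theta>0$. Scaling a matrix down preserves admissibility, so by homogeneity the same inequality holds for every admissible matrix with $n\|a\|\ge R'$.

If $D_0=0$, the admissible set is a cone, so $R<\infty$ forces $R=0$. Applying the same argument on $\{\|a\|=1\}$ gives the inequality on the whole cone.

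Work on the event of Lemma A.1. If $\|\nabla f(x_k)\|\ge R'$ for all $k\le T$, then
$$\theta\sum_{k\le T}\eta_k\|a(\Gamma_k)\|\le\frac{f(x_1)-\inf f}{n^2}+C\log\frac T\gamma.$$
Since $\sum_{k\le T}\eta_k\ge\eta\sqrt T$, the stated bound follows.

Suppose now that $\|\nabla f(x_k)\|\ge R'>R$ for all but finitely many $k$. The last inequality then holds up to an additive term independent of $T$, which is impossible as $T\to\infty$. Letting $\gamma\downarrow0$ and $R'\downarrow R$ along sequences proves the almost sure statement. ∎

### A.3 Proof of Theorem 4.2

We construct a problem whose gradient matrix is constant on a half-space. The difficulty is to make $f$ bounded below without increasing $D_0$ or $D_1$.

Since $M(\Gamma)<0$, we have $a\ne0$. Write the rows of $\Gamma$ as $a+u_j$, where $\sum_ju_j=0$. By continuity of $M$, we may shrink the $u_j$ slightly so that $M$ stays negative and, for some $\theta>0$,
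$$(1+\theta)^2\sum_j\|u_j\|^2\le n(\rho-1)\|a\|^2+D_0. \tag{9}$$

Use orthonormal coordinates $y$ with $y_1=\langle a,x\rangle/\|a\|$. Let $S$ be the set of reals within distance $w$ of an integer. For small enough $w>0$, there are smooth functions on $\mathbb R$ with the following properties:

- $\psi_1(t)=|t|$ for $|t|\ge w$.
- $\psi_2\le0$ is a rounded triangle wave of period 2, with $|\psi_2'|=1$ outside $S$.
- $\psi_3$ has period 1, with $0\le1+\psi_3'\le1+\theta/2$ everywhere and $1+\psi_3'=0$ on $S$.
- $\zeta$ is nonincreasing, equals 1 on $(-\infty,1]$, and equals 0 on $[2,\infty)$.

For $B\ge1$, set
$$\Phi(y)=\psi_1(y_1)+\zeta(y_1)\sum_{i\ge2}\psi_2(y_i),\qquad P(y)=y+\zeta(y_1/B)\big(\psi_3(y_i)\big)_{i=1}^d.$$
The Jacobian $DP$ is a diagonal matrix with entries in $[0,1+\theta/2]$, plus a term of size $O(1/B)$. Choose $B$ so large that $\|DP\|_{\rm op}\le1+\theta$.

If $|y_1|\le w$ and every $y_i$ lies in $S$, then $DP=0$. At every other point, $\|\nabla\Phi\|\ge1$:

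- If $y_1>w$, then $\partial_1\Phi\ge1$, because $\zeta'\le0$ and $\psi_2\le0$.
- If $y_1<-w$, then $\partial_1\Phi=-1$.
- Otherwise some $y_i$ with $i\ge2$ lies outside $S$, and $|\partial_i\Phi|=1$.

Thus $\|DP\|_{\rm op}\le(1+\theta)\min\{1,\|\nabla\Phi\|\}$ everywhere.

Let $f_j=\|a\|\Phi+\langle u_j,P\rangle$. Then $f=n\|a\|\Phi$ is bounded below. By (9),
$$\sum_j\|\nabla f_j\|^2=n\|a\|^2\|\nabla\Phi\|^2+\sum_j\|DP^\top u_j\|^2\le n\rho\|a\|^2\|\nabla\Phi\|^2+D_0=D_1\|\nabla f\|^2+D_0.$$
All second derivatives are bounded. Replacing $f_j(x)$ by $tf_j(x/t)$ for large $t$ makes the gradients $L$-Lipschitz and preserves the other properties. On the half-space $y_1\ge2Bt$, we have $\nabla f_j=a+u_j$.

Now apply Lemma A.1 to the linear functions $\langle a+u_j,x\rangle$, with tolerance $|M|/(2\|a\|)$. With probability at least $1-\gamma$,
$$\langle a,x_{T+1}-x_1\rangle\ge c\sqrt T-C\log(T/\gamma)\qquad\text{for all }T\ge2.$$
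Steps are bounded, so on this event $\langle a,x-x_1\rangle$ has a deterministic lower bound over all inner iterates $x$. The displacements in the linear problem do not depend on the starting point. If we start deep enough in the half-space, the linear run stays there on this event and coincides with the run on $(f_j)$. ∎

## B Proof of Theorem 4.3(a)

From now on, $c$, $C$ and all implied constants are absolute.

### B.1 A swap identity

Fix $g\ne0$, and put $I=J_K$. Draw an independent uniform index $I'$. In the epoch containing the position at lag $K$, exchange the labels $I$ and $I'$. Let $J'$ be the new sequence and $V'$ the new value of $V$.

Given $K$ and the present position, this operation is a measure-preserving involution on the pair consisting of that permutation and the extra index. Hence $(J,I)$ and $(J',I')$ are exchangeable. In particular, **$I$ is uniform and independent of $(V',I')$**. Also
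$$V-V'=\delta\omega\,(g_I^2-g_{I'}^2),\qquad|\omega|\le1,$$
where $\delta\omega$ is the difference between the weights of the two positions in $V$.

For RMSprop, $\omega\ge0$. Given any two distinct values of $I$ and $I'$, the other position lies in the future with probability $1/2$, and then $\omega=1$. Otherwise $\omega=1-\beta^r$ for some $r<n$.

Let $W=\mathbb EV^{-1/2}$ and $Q=(g_I-g_{I'})^2(g_I+g_{I'})$. Since $aW=\mathbb E[g_{I'}V^{-1/2}]$, exchangeability gives
$$\phi-aW=\tfrac12\mathbb E\big[(g_I-g_{I'})(V^{-1/2}-V'^{-1/2})\big]=-\frac\delta2\,\mathbb E\frac{\omega Q}{\sqrt{VV'}(\sqrt V+\sqrt{V'})}. \tag{10}$$

We will use three bounds:
$$W\ge1/s,\qquad\mathbb E|Q|\le C\sqrt n\,s^3,\qquad V\ge\beta^{2n}s^2. \tag{11}$$
The first is Jensen's inequality, since $\mathbb EV=s^2$. The second follows from $|g_j|\le\sqrt n\,s$. For the third, each index occurs in every past epoch, so its total weight is at least $\delta\beta^{2n}/(1-\beta^n)\ge\beta^{2n}/n$.

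For $\delta\le1/2$ we have $\beta\ge e^{-2\delta}$. Then (10) and (11) give $|\phi-aW|\le C\delta\sqrt n\,e^{6n\delta}$. By Young's inequality,
$$a\phi\ge\frac{a^2}{2s}-Cn\delta^2e^{12n\delta}s. \tag{12}$$

### B.2 A bound independent of n

**Lemma B.1.** *If $\delta$ is below an absolute constant and $\beta_1\le\beta^2$, then*
$$a\phi\ge\frac{a^2}{8s}-Cs\sqrt{\frac{\delta}{\log(1/\delta)}}.$$

*Proof.* By scaling and oddness, assume $s=1$ and $a\ge0$. Put $\Lambda=\log(1/\delta)$, $\nu=\delta^{7/8}$ and $U=g_I/\sqrt V$. For small $\delta$, we have $\nu\le\sqrt{\delta/\Lambda}$.

**Step 1: two tools.** Let $V_r$ be the value of the moving average $r$ steps ago. Then
$$\delta g_{J_0}^2/V=1-\beta V_1/V\le\log\big(V/(\beta V_1)\big).$$
The variable $\log V$ is bounded, so stationarity gives $\mathbb E[g_{J_0}^2/V]\le\delta^{-1}\log(1/\beta)\le2$. Since $V\ge\beta^rV_r$ and $\beta_1/\beta\le\sqrt{\beta_1}$,
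$$\mathbb EU^2\le2\,\mathbb E\beta^{-K}\le\frac{2(1-\beta_1)}{1-\sqrt{\beta_1}}\le4.$$
Thus $\mathbb E[|U|1_A]\le2\sqrt{\Pr(A)}$ for every event $A$.

Next, for any nonnegative numbers $\psi_j$ and any integer $w\ge1$,
$$\mathbb E\prod_{r<w}\psi_{J_r}\le\Big(\frac1n\sum_j\psi_j\Big)^w. \tag{13}$$
To see this, condition on the present position. Different epochs are independent. Within an epoch, Maclaurin's inequality bounds the mean product over $i$ distinct indices by the $i$-th power of the mean.

**Step 2: truncation.** If at most a fraction $\nu$ of the entries are nonzero, then $a\le\sqrt\nu$ and $|\phi|\le2\sqrt\nu$, and the lemma follows. Otherwise, by continuity, there is $h>0$ such that
$$\tau^2:=\frac1n\sum_j\min\{g_j^2,h^2\}=\nu h^2.$$
Call an entry *large* if its magnitude exceeds $h$. At most a fraction $\nu$ of the entries are large. Their contribution to the mean is $\alpha=\frac1n\sum_{|g_j|>h}g_j$, and $|\alpha|\le\sqrt\nu$ by Cauchy–Schwarz.

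Put $y_j=\min\{g_j^2/h^2,1\}$ and $w=\lceil1/\delta\rceil$. Since $\beta^{w-1}\ge1/4$, we have $V\ge(\delta h^2/4)\sum_{r<w}y_{J_r}$. Apply Markov's inequality and (13) with $\psi_j=e^{-y_j}\le1-y_j/2$. For small $\delta$, this gives
$$\Pr(V<\tau^2/16)\le\Pr\Big(\sum_{r<w}y_{J_r}<\frac{w\nu}4\Big)\le e^{w\nu/4}(1-\nu/2)^w\le e^{-\delta^{-1/8}/4}\le\nu.$$
So the event $E_0=\{V'\ge\tau^2/16,\ |g_{I'}|\le h\}$ has probability at least $1-2\nu$.

**Step 3: decoupling.** Let $E\subseteq E_0$ be any event determined by $(V',I')$. On $E\cap\{|g_I|\le h\}$,
$$|V-V'|\le\delta h^2=\delta^{1/8}\tau^2\le\tau^2/32.$$
On this event, therefore,
$$|U-g_I/\sqrt{V'}|\le C\delta h\,(g_I^2+g_{I'}^2)/\tau^3.$$
The expectation of the right side over the event is at most $C\delta h/\tau=C\delta/\sqrt\nu\le C\sqrt\nu$. On the complement, we bound $U$ by Step 1. Since $I$ is independent of $(V',I')$, we obtain
$$\phi=(a-\alpha)\,\mathbb E[V'^{-1/2}1_E]+O\big(\sqrt\nu+\sqrt{\Pr(E^c)}\big). \tag{14}$$

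**Step 4: the case $a\ge\alpha$.** Take $E=E_0$. By Markov's inequality, $\Pr(V'\le4)\ge3/4$, so the expectation in (14) is at least $1/4$. Thus $\phi\ge a/4-C\sqrt\nu$, which gives $a\phi\ge a^2/8-C\nu$.

**Step 5: the case $a<\alpha$.** Now $a^2\le\nu$, so it suffices to prove $-a\phi\le C\sqrt{\delta/\Lambda}$. If $\alpha\le\sqrt{\delta/\Lambda}$, this follows from $|\phi|\le2$. Suppose instead that $\alpha>\sqrt{\delta/\Lambda}$.

Large entries with $g_j\le\delta^{-1/3}$ contribute at most $\nu\delta^{-1/3}=\delta^{13/24}\le\alpha/2$ to $\alpha$. By Cauchy–Schwarz, at least a fraction $\alpha^2/4$ of all entries therefore exceed $\delta^{-1/3}$. One such entry at a lag $r\le\Lambda/(12\delta)$ in $J'$ forces $V'\ge\delta^{1/3}e^{-2\delta r}\ge\sqrt\delta$. Applying (13) to the indicator of the other entries gives
$$\Pr(V'<\sqrt\delta)\le e^{-\alpha^2\Lambda/(48\delta)}.$$
Use (14) with $E=E_0\cap\{V'\ge\sqrt\delta\}$. Since $0\le a<\alpha\le\sqrt\nu$,
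$$-a\phi\le\nu\delta^{-1/4}+C\nu+C\alpha e^{-\alpha^2\Lambda/(96\delta)}\le C\sqrt{\delta/\Lambda}.$$
The last step uses $\nu\delta^{-1/4}=\delta^{5/8}$ and the boundedness of $te^{-t^2}$. ∎

### B.3 Summing over coordinates

For small $\delta$, (12) and Lemma B.1 give $a\phi\ge a^2/(8s)-C\ell s$. If $\sigma\ge|a|$, then $s\le\sqrt2\,\sigma$. If $\sigma<|a|$, then $s\le2a^2/s$, and the error term can be absorbed because $\ell$ is small. In both cases $a\phi\ge a^2/(16s)-C\ell\sigma$. Summing over the columns of a nonzero matrix yields
$$M(\Gamma)\ge\frac{\|a\|^2}{16\|s\|}-C\ell\sqrt d\,\|\sigma\|.$$

Let $\delta\le c\,\delta_c$ with $c\le1/12$. Since $\delta_c\le1$, we have $\delta\le c$, so the preceding bound applies when $c$ is small. We claim that $\ell X\le\sqrt c$.

- If $N=X^2$, then $\delta\le c/X\le1/(1+\sqrt X)$. Hence $\log(1/\delta)\ge\log(1+\sqrt X)$, and $\ell^2\le\delta/\log(1/\delta)\le c/X^2$.
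- If $N=n$, put $y=\sqrt{n/X}$. Then $n\delta e^{6n\delta}\le c\sqrt{1+y}\,\log(1+y)\le cy$, and so $\ell X\le c^2$.

Let $\Gamma\neq0$ be admissible with $M(\Gamma)\le0$. Write $A=\|a\|^2$ and $D=D_0/n$. By (4), $\|s\|^2\le\rho A+D$ and $\|\sigma\|^2\le(\rho-1)A+D$. Therefore
$$A^2\le C\ell^2d\,\|s\|^2\|\sigma\|^2\le C\ell^2\big(X^2A^2+2d\rho AD+dD^2\big).$$
For small $c$, the first term on the right can be absorbed. This leaves $A\le CD(\ell^2d\rho+\ell\sqrt d)$. Since $\rho\sqrt d\le X+\sqrt d$ and $\ell X\le1$, we get $A\le CD(\ell\sqrt d+\ell^2d)$. Multiplying by $n^2$ proves (6). ∎

## C Proofs of Theorem 4.3(b) and (c)

In this appendix $\beta_1=0$, and $\delta\in(0,1)$ is arbitrary. Recall that $\Delta=-a\phi/s$.

### C.1 Harmful columns

**Lemma C.1.** *(i) Some column has $\Delta\ge c\min\{1,n\delta\}^2/n$.*

*(ii) There is an absolute $\mu_0\ge2$ with the following property. If $p$ is a positive multiple of $1/n$ and $\delta\ge\mu_0p$, then some column has $\Delta\ge c\min\{\sqrt p,\ pe^{\delta/(8p)}\}$.*

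*Proof.* (i) For $a\in(0,1]$, take one entry equal to $A=n-1+na$ and all others equal to $-1$. The mean is $a$. Moreover, $2n/3\le A\le2n$ and $4n/9\le s^2\le5n$.

Let $w_+$ and $w_-$ be the conditional means of $V^{-1/2}$ given $g_I=A$ and $g_I=-1$, respectively. Then
$$\phi=aw_+-(1-1/n)(w_--w_+).$$
We have $w_+\le C/\sqrt n$. If $n\delta\ge1$, this follows from $V\ge\delta A^2$ on $\{g_I=A\}$. Otherwise it follows from (11).

In the swap construction, condition on $g_I=-1$ and $g_{I'}=A$. By the independence noted in B.1, $w_--w_+$ is the conditional mean of $V^{-1/2}-V'^{-1/2}$, which is nonnegative. The conditional mean of $V$ is at most $s^2/(1-1/n)\le8n$. So with conditional probability at least $1/4$, both $V\le32n$ and $\omega=1$. Since $A^2-1\ge n^2/3$,
$$w_--w_+\ge\tfrac14\Big[(32n)^{-1/2}-(32n+\delta n^2/3)^{-1/2}\Big]\ge\frac{c\min\{1,n\delta\}}{\sqrt n}.$$
Choose $a$ to be a small absolute multiple of $\min\{1,n\delta\}$. Then $\phi\le-c\min\{1,n\delta\}/\sqrt n$, and (i) follows.

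(ii) Take $pn$ entries equal to $2/p$ and all others equal to $-1$. Then $a\ge1$ and $s^2\le5/p$. Every normalized update has magnitude at most $\delta^{-1/2}$, so the positive entries contribute at most $p/\sqrt\delta$ to $\phi$.

Let $w=\lfloor1/(2p)\rfloor\ge1/(4p)$. By a union bound, $g_{J_0},\dots,g_{J_{w-1}}$ all equal $-1$ with probability at least $1/2$. By Markov's inequality, the moving average $w$ steps ago is at most $20/p$ with probability at least $3/4$. When both events occur, $V\le1+20e^{-\mu/4}/p$, where $\mu=\delta/p$. Hence
$$\phi\le\sqrt{p/\mu}-c\min\{1,\sqrt p\,e^{\mu/8}\}.$$
The minimum is at least $\sqrt p$, so the first term can be absorbed when $\mu_0$ is large. Multiplying by $a/s\ge\sqrt{p/5}$ proves (ii). ∎

### C.2 From a column to a matrix

**Lemma C.2.** *Suppose some column has $\Delta>0$. Let $b>0$ and $E=(\rho-1)b^2+D_0/n$. If*
$$12b^2\le\Delta\sqrt{dE(b^2+E)},$$
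*then some admissible $\Gamma$ has $\|a\|\ge b$ and $M(\Gamma)<0$.*

*Proof.* We first show that for each $t\ge1$ there is a column with $a=1$, $s\le t$ and $\phi\le4/t$. For $t<4$, the all-ones column works.

For $t\ge4$, let $p=\lfloor n/2\rfloor/n\in[1/3,1/2]$. Take $pn$ entries equal to $1+t(1-p)/(2p)$ and the others equal to $1-t/2$. Then $a=1$ and $s^2\le1+t^2/2\le t^2$. All entries have magnitude at least $t/4$, so $W\le4/t$. The two values have positive sum, so $Q\ge0$. Now (10) gives $\phi\le4/t$.

Use $b$ times this column, with $t^2=1+E/(2b^2)$, as the first column of $\Gamma$. Fill the other columns with the given column, scaled to have $s^2=E/(2(d-1))$. Then $\|s\|^2\le b^2+E$ and $\|a\|\ge b$, so $\Gamma$ is admissible. Finally,
$$M(\Gamma)\le\frac{4b^2}{\sqrt{b^2+E/2}}-\Delta\sqrt{\frac{(d-1)E}2}\le\frac{4\sqrt2\,b^2}{\sqrt{b^2+E}}-\frac\Delta2\sqrt{dE}<0.\qquad∎$$

### C.3 Proof of part (b)

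Let $\delta\ge C_1\delta_c$, where $C_1$ is a large absolute constant. If $X=1$, then $\delta_c=\log2$ and the statement is vacuous. Otherwise, Lemma C.2 with $D_0=0$ shows that it suffices to find a column with $\Delta\ge12/X$.

By Lemma C.1, there is an absolute $B\ge1$ such that either of the following is enough:

- $\min\{1,n\delta\}^2/n\ge B/X$.
- $\min\{\sqrt p,\,pe^{\delta/(8p)}\}\ge B/X$ for some $p$ allowed in Lemma C.1(ii).

Put $y=\sqrt{N/X}$. If $X\ge Bn$, then $N=n$, $y\le1$ and $n\delta\ge C_1y/2$. The first condition holds once $C_1^2\ge4B$.

If $X<Bn$, then $y^2=\min\{n/X,X\}\ge1/B$. Take $p=\lceil nB^2/X^2\rceil/n$. Then $\sqrt p\ge B/X$ and $1/N\le p\le2B^2/N$, so
$$\frac\delta p\ge\frac{C_1}{2B^2}\log(1+y).$$
Since $y\ge B^{-1/2}$, a large absolute $C_1$ ensures both $\delta/p\ge\mu_0$ and $e^{\delta/(8p)}\ge By^2$. It follows that $pe^{\delta/(8p)}\ge By^2/N=B/X$, which gives the second condition. ∎

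### C.4 Proof of part (c)

In both cases some column has $\Delta\ge c\ell$. If $n\delta\le1$, this is Lemma C.1(i).

If $n\delta\ge8\Lambda$, where $\Lambda=\log(1/\delta)$, take $p=\lfloor n\delta/(8\Lambda)\rfloor/n$. Then $\delta/(16\Lambda)\le p\le\delta/(8\Lambda)$. For small $\delta$, we have $\delta/p\ge\mu_0$ and $pe^{\delta/(8p)}\ge p/\delta\ge\sqrt p$. Lemma C.1(ii) then gives $\Delta\ge c\sqrt{\delta/\Lambda}$.

Now apply Lemma C.2 with
$$b^2=\frac{D_0}n\max\Big\{\frac{\Delta\sqrt d}{12},\ \frac{\Delta^2d}{144}\Big\}.$$
Its hypothesis holds because $E\ge D_0/n$. ∎

## D Proof of Theorem 4.4

Here $\beta_1=0$. Let $\mathcal K$ be the compact set of matrices with $\|a\|=1$ and $\|s\|^2\le\rho$, and let $\mu(\delta)=\min_{\mathcal K}M$.

By definition, $\beta_2$ is unsafe exactly when $\mu(\delta)<0$. It is safe exactly when $\mu(\delta)>0$. Indeed, the multiples of a matrix in $\mathcal K$ with $M\le0$ give $R=\infty$. Conversely, suppose $R=\infty$, and take admissible matrices with $M\le0$ and $\|a\|\to\infty$. After division by $\|a\|$, they have a limit point in $\mathcal K$ with $M\le0$.

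**Step 1: expansion in $\delta$.** For a nonzero column, let
$$k(g)=\frac{\operatorname{Cov}(g_I,g_I^2)}{s^3}=\frac{\mathbb EQ}{2s^3}.$$
We claim that for $n\delta\le1/4$,
$$\phi=\frac as-\frac{\delta k(g)}4+O(n\delta)\Big(\frac{|a|}s+\delta\sqrt n\Big), \tag{15}$$
$$\delta\,\partial_\delta\phi=-\frac{\delta k(g)}4+O(n\delta)\Big(\frac{|a|}s+\delta\sqrt n\Big). \tag{16}$$

Normalize $s=1$, and put $Z_r=\sum_{i=0}^r(g_{J_i}^2-1)$. A complete epoch contributes zero to this sum, and a partial epoch contributes at most $n$ in magnitude. Hence $|Z_r|\le2n$. Summation by parts gives $V-1=\delta^2\sum_r\beta^rZ_r$. This identity and its termwise derivative yield
$$|V-1|\le2n\delta,\qquad|\delta\,\partial_\delta V|\le6n\delta.$$
The same bounds hold for $V'$. In particular, $W=1+O(n\delta)$ and $\delta\,\partial_\delta W=O(n\delta)$.

Let $Y=\omega/(\sqrt{VV'}(\sqrt V+\sqrt{V'}))$, and let $E$ be the event that the other swapped position is in the future. By the description of $\omega$ in B.1,
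$$Y=\tfrac12 1_E+O(n\delta),\qquad\delta\,\partial_\delta Y=O(n\delta),\qquad\mathbb E[Q1_E]=k(g).$$
Equation (10) reads $\phi=aW-\frac\delta2\mathbb E[QY]$. Substituting these estimates and $\mathbb E|Q|\le C\sqrt n$ into it and its derivative proves (15) and (16).

**Step 2: a norm comparison.** For $\Gamma\in\mathcal K$, put $G=\sum_la_l^2/s_l$. Then $G\ge\|a\|^2/\|s\|\ge\rho^{-1/2}$.

Columns with $\sigma_l\le|a_l|$ contribute at most $\sqrt2\,G$ to $\|a\|_1$. For the other columns, $s_l\le\sqrt2\,\sigma_l$, so their $s_l$ sum to at most $\sqrt{2d(\rho-1)}\le\sqrt2\,XG$. Applying Cauchy–Schwarz to these columns gives
$$\|a\|_1\le\sqrt2\,G+2^{1/4}\sqrt X\,G\le3\sqrt X\,G. \tag{17}$$

**Step 3: uniqueness.** Let $\delta_1=C\delta_c$, with $C$ from Theorem 4.3(b), and put $\varepsilon=\sqrt{n/X}$. Since $N=n$, we have $\delta_1\le C/\sqrt{nX}$. For $\delta\le\delta_1$, it follows that $n\delta=O(\varepsilon)$, and (17) gives $\delta\sqrt n\,\|a\|_1=O(G)$.

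For large $C_0$, equations (15) and (16) therefore apply on $(0,\delta_1]$ and give
$$M-\delta\,\partial_\delta M=G\,(1+O(\varepsilon))>0.$$
So $M(\Gamma)/\delta$ is strictly decreasing on $(0,\delta_1]$ for each $\Gamma\in\mathcal K$. The same holds for $\mu(\delta)/\delta$, because the minimum is attained.

By Theorem 4.3, $\mu$ is positive near zero and negative on $[\delta_1,1)$. Hence there is $\delta^*\in(0,\delta_1]$ such that $\mu>0$ on $(0,\delta^*)$ and $\mu<0$ on $(\delta^*,1)$. Set $\beta_2^*=1-\delta^*$.

**Step 4: the leading constant.** Since $\phi$ is odd, we may assume $a_l\ge0$ for all $l$. Wilkins (1944) proved that the third central moment $m_3$ of $n$ real numbers satisfies
$$m_3\le\chi\sigma^3,\qquad\chi=\frac{n-2}{\sqrt{n-1}}.$$
Equality holds when $n-1$ of the numbers are equal and the remaining one is larger.

We have $k(g)=(m_3+2a\sigma^2)/s^3$. So the maximum of $k(g)$ for given $a$ and $s$ is $\chi+O(\sqrt n\,a/s)$. By (15) and (17), for $\delta\le\delta_1$, the minimum of $M$ over matrices in $\mathcal K$ with given column statistics is
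$$G\,(1+O(\varepsilon))-\frac{\delta\chi}4\|a\|_1.$$
Thus $\mu(\delta)>0$ implies $\delta\chi/4\le\kappa(1+C\varepsilon)$, and $\mu(\delta)<0$ implies $\delta\chi/4\ge\kappa(1-C\varepsilon)$. Apply the first implication as $\delta\uparrow\delta^*$. Apply the second as $\delta\downarrow\delta^*$, or at $\delta_1$ if $\delta^*=\delta_1$. This gives $\delta^*=(4\kappa/\chi)(1+O(\varepsilon))$.

**Step 5: evaluating $\kappa$ for $\rho\ge2$.** For the upper bound, take
$$a_1=1,\qquad s_1=\sqrt{\rho/2},\qquad a_l=(d-1)^{-3/4},\qquad s_l=\sqrt{\frac{\rho}{2(d-1)}}\quad(l\ge2).$$
This choice is feasible. It has $G=2\sqrt{2/\rho}$ and $\|a\|_1=1+(d-1)^{1/4}\ge d^{1/4}$. Hence $\kappa\le2\sqrt2\,\rho^{-1/2}d^{-1/4}$.

For the lower bound, scale any feasible pair so that $\sum_la_l^{4/3}=1$. Hölder's inequality gives $1\le G^{2/3}\|s\|^{2/3}$, so
$$\frac G{\|a\|_1}\ge\frac1{\sqrt\rho\,\|a\|_1\|a\|}.$$
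Let $u$ be the sum of those $a_l^{4/3}$ that exceed $d^{-1/2}$. Treating these coordinates and the others separately,
$$\|a\|_1\le d^{1/8}+d^{1/4}(1-u)^{3/4},\qquad\|a\|\le u^{3/4}+d^{-1/8}.$$
Since $u(1-u)\le1/4$, the product is at most $d^{1/4}(2^{-3/2}+3d^{-1/8})$. Therefore $\kappa\ge2\sqrt2\,\rho^{-1/2}d^{-1/4}(1-O(d^{-1/8}))$, which completes the proof. ∎
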